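# Finite State Bandit Problems with Multiple Plays: Index Policies, Sensitive Optimality and Gross Substitutes

Claude

*Autonomous unpublished manuscript*

We study bandit problems in which each period's action is a set of projects, chosen from a prescribed family and possibly earning a joint reward. The Gittins index theorem fails for such problems. We show that it is recovered near discount factor 1 when the indices are combined with static prices. Average-overtaking optimal index policies exist for all unichain projects if and only if the static selection problem has the gross substitutes property. When that property holds and the feasible sets have a common size, then for almost all rewards the problem decomposes exactly into ordinary bandit problems above an explicit discount factor, and an index policy is Blackwell optimal. The results cover a class of multichain problems as well. Without our assumptions on the projects, optimization is NP-hard even for identical parallel machines.

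*Key words and phrases.* Bandit problems, multiple plays, Gittins index, Blackwell optimality, gross substitutes, matroids.

**1. Introduction.** The index theorem of Gittins and Jones (1974) requires that one project be active at a time. Katehakis and Rothblum (1996) carried the theorem over to sensitive-discount (Blackwell) and average-overtaking optimality by expanding the indices in the interest rate. We show that under these two criteria the restriction to one project can be lifted, and we determine the activation constraints for which this is possible.

In our model the controller activates a set $B$ from a family $\mathcal F$ and receives a joint reward $f(B)$ in addition to the rewards of the members of $B$. Examples include parallel machines, matroid constraints and convex costs of capacity. Choosing the set with the best sum of joint reward and Gittins indices is not even average-overtaking optimal. We first use the long-run average rewards of the projects, their *gains*, to compute one price per project. The Gittins indices are then consulted only among the sets that are optimal at those prices.

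There are three main results. For unichain projects they read as follows.

First, suppose that $f$ has the gross substitutes property and that all feasible sets have $m$ members. For gains outside finitely many hyperplanes, the problem decomposes exactly into $m$ single-play problems at every discount factor above an explicit threshold (Proposition 4.3 and Theorem 5.1). With $m$ identical machines, the optimal policy reserves $m-1$ machines for the projects of largest gain and runs all other projects on the last machine by their Gittins indices.

Second, under gross substitutes alone, and with arbitrary ties among the gains, two coefficients of each index determine an average-overtaking optimal policy (Theorem 6.2).

Third, gross substitutes is necessary for either conclusion, even if the indices may depend on all the data of the problem (Theorem 7.1).

The first two results are proved for a class of multichain problems that contains every single-play problem. Their assumptions on the projects cannot simply be dropped: sensitive-discount optimization with tied gains and average-overtaking optimization with general multichain projects are both NP-hard (Theorem 7.2).

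The closest earlier work concerns parallel machines. Glazebrook and Wilkinson (2000) constructed index-based policies, mostly assigning projects to machines once and for all, whose loss is of the order of the interest rate and whose limits are average-overtaking optimal. The idea of a permanent assignment is theirs, as is the average-overtaking result for irreducible projects on identical machines. Dunn and Glazebrook (2004) allowed different speeds, which we do not treat. They obtained Blackwell optimality *among permanent assignments*, and average-reward optimality among all policies. Here the loss against all policies is shown to be zero, and the constraints that admit an index theorem are characterized. Special conditions under which the $m$ largest Gittins indices are optimal were given by Pandelis and Teneketzis (1999) and Bergemann and Välimäki (2001).

Related structures occur in other models. In sequential search, one chain is advanced at a time and a set is selected at the end. There, Gupta, Jiang, Scully and Singla (2019) proved an index theorem for matroids, and Choi (2026) tied indexability of Pandora's problem to gross substitutes. In regret minimization, the principle that an inferior arm should displace the weakest arm it can replace appears in Anantharam, Varaiya and Walrand (1987) and Talebi and Proutiere (2016).

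Sections 2 and 3 contain background and the model. Section 4 constructs the prices and the policies. Sections 5 and 6 prove the two optimality theorems, and Section 7 the converse results.

**2. Sensitive criteria for Markov decision chains.** Consider a Markov decision chain with finitely many states and actions. Let $W_\pi(s,\alpha)$ be the expected $\alpha$-discounted reward of policy $\pi$ from state $s$, and let $V(s,\alpha)$ be its supremum over all policies. We also parametrize by the interest rate $\rho=(1-\alpha)/\alpha$. For small $\rho$, the value $V(s,\rho)$ is a Laurent series that starts at order $\rho^{-1}$, and that coefficient is the optimal average reward; see Blackwell (1962) and Miller and Veinott (1969).

A policy is *sensitive-discount optimal* if it is $\alpha$-discount optimal for all $\alpha$ sufficiently close to 1. Write $C^t_\pi(s)$ for the expected total reward in periods $0,\dots,t$. A policy $\pi$ is *average-overtaking optimal* if
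$$\liminf_{T\to\infty}\frac1{T+1}\sum_{t=0}^T\big[C^t_\pi(s)-C^t_\sigma(s)\big]\ge0\quad\text{for all policies }\sigma\text{ and states }s.$$
By Veinott (1966) and Denardo and Miller (1968), a stationary policy $\pi$ has this property if and only if
$$\lim_{\rho\downarrow0}\,[V(s,\rho)-W_\pi(s,\rho)]=0\quad\text{for each }s.\tag{2.1}$$
Thus stationary sensitive-discount optimal policies are average-overtaking optimal.

**3. Preliminaries in bandit problems with multiple plays.** Let $N=\{1,\dots,|N|\}$. Project $i\in N$ has a finite state space $S_i$, rewards $r_i(x)$ and transition matrix $P_i$. We are given a family $\mathcal F$ of subsets of $N$ and a function $f:\mathcal F\to\mathbb R$. Activating $B\in\mathcal F$ in state $s\in S=\prod_iS_i$ earns
$$f(B)+\sum_{i\in B}r_i(s_i).$$
The members of $B$ then make independent transitions, and the other projects stay where they are. We assume that each project belongs to some, but not all, feasible sets, since any other project can be removed from the problem. The case of *$m$ identical machines* has $f=0$ on the family of all $m$-element sets.

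For $w\in\mathbb R^N$, write $w(B)=\sum_{i\in B}w_i$ and put
$$\Phi(w)=\max_{B\in\mathcal F}\,[f(B)+w(B)].$$
Let $D(w)$ be the family of maximizers. A stationary policy $\pi$ is an *index policy* if there are real numbers $\mu_i(x)$ such that, with $\mu(s)=(\mu_i(s_i))_{i\in N}$,
$$D(\mu(s))=\{\pi(s)\}\quad\text{for each }s\in S.$$
For one machine this is the usual notion of a priority rule.

Let $Y_i(n)$ be the state of project $i$ after $n$ activations. We regard these independent chains as generated in advance. The state of project $i$ at time $t$ is $X_i(t)=Y_i(n_i(t))$, where $n_i(t)$ counts its activations before $t$.

The *gain* of a recurrent class is its long-run average reward. Let $\mathcal G_i$ be the set of gains of the recurrent classes of $P_i$, and put $\mathcal G=\prod_i\mathcal G_i$. Let $G_i$ be the gain of the class that $Y_i$ eventually enters, so that $G$ is a random element of $\mathcal G$. A project is *unichain* if it has one recurrent class.

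We use the Gittins index in the form
$$\gamma_i(x,\alpha)=\sup_{\tau\ge1}\frac{\mathrm E_x\sum_{n<\tau}\alpha^nr_i(Y_i(n))}{\mathrm E_x\sum_{n<\tau}\alpha^n},$$
where $\tau$ ranges over stopping times. For one machine, always activating a project of largest index is $\alpha$-discount optimal [Gittins and Jones (1974)]. Multiplying the expansion in Katehakis and Rothblum [(1996), Theorem 4.1] by $1-\alpha$ gives
$$\gamma_i(x,\rho)=\sum_{n\ge0}\rho^n\gamma_i^{(n)}(x)\quad\text{for small }\rho>0.\tag{3.1}$$
Each coefficient is finitely computable from project $i$ alone.

The next lemma is the prevailing-charge argument of Weber (1992), with an allowance for errors in the index.

LEMMA 3.1 (Prevailing charges). *Fix $\alpha$ and $i$, and let $\chi:S_i\to\mathbb R$ satisfy $|\chi-\gamma_i(\cdot,\alpha)|\le\eta$. Let project $i$ be activated in any nonanticipating way, let $I(t)$ indicate that it is active at time $t$, and put $\underline\chi(t)=\min_{l\le t}\chi(X_i(l))$. Then*
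$$\mathrm E\sum_{t\ge0}\alpha^tI(t)\big[r_i(X_i(t))-\underline\chi(t)\big]\le\frac{\eta}{1-\alpha}.$$
*If $\chi(X_i(t))=\underline\chi(t)$ whenever $I(t)=0$, the left side is also at least $-2\eta/(1-\alpha)$.*

PROOF. Suppress $i$ and $\alpha$, and let
$$u(x,\lambda)=\sup_{\tau\ge0}\mathrm E_x\sum_{n<\tau}\alpha^n[r(Y(n))-\lambda].$$
The definition of the index gives $0\le(1-\alpha)u(x,\lambda)\le(\gamma(x)-\lambda)^+$. For $\lambda\le\gamma(x)$ continuation is optimal, so
$$u(x,\lambda)=r(x)-\lambda+\alpha\sum_yP(x,y)u(y,\lambda).$$

Put $\Gamma(t)=\min_{l\le t}\gamma(X(l))$ and $U(t)=u(X(t),\Gamma(t))$. Then $U(0)=0$. Also $U(t+1)=u(X(t+1),\Gamma(t))$, because both sides vanish when $\Gamma$ drops. The conditional expectation of $U(t)-\alpha U(t+1)$ is therefore $r(X(t))-\Gamma(t)$ at active times and $(1-\alpha)U(t)$ at passive times. Summing with weights $\alpha^t$,
$$\mathrm E\sum_t\alpha^tI(t)[r(X(t))-\Gamma(t)]=-\mathrm E\sum_t\alpha^t(1-I(t))(1-\alpha)U(t).$$
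Since $|\Gamma-\underline\chi|\le\eta$, the first assertion follows. Under the additional hypothesis, $(1-\alpha)U(t)\le\gamma(X(t))-\Gamma(t)\le2\eta$ at passive times, which gives the second. □

LEMMA 3.2 (Indices and gains). *Almost surely, $\min_{n\ge0}\gamma_i^{(0)}(Y_i(n))=G_i$.*

PROOF. Let $C$ be a recurrent class with gain $g$, and suppose that $C$ can be reached from $x$ in $n\ge1$ steps. The stopping time that equals $\infty$ on $\{Y_i(n)\in C\}$ and $n$ elsewhere shows that $\gamma_i^{(0)}(x)\ge g$. Hence the minimum is at least $G_i$.

Next apply Lemma 3.1 with $\eta=0$ to a project that starts in $C$ and is always active. Its discounted reward is at least $(1-\alpha)^{-1}\min_{x\in C}\gamma_i(x,\alpha)$. Letting $\alpha\uparrow1$ gives $g\ge\min_C\gamma_i^{(0)}$. As $Y_i$ visits every state of the class that it enters, the minimum is at most $G_i$. □

**4. Prices and priced index policies.** Define the *threshold* of project $i$ by
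$$\theta_i(w)=\max_{B\not\ni i}\,[f(B)+w(B)]-\max_{B\ni i}\,[f(B)+w(B\setminus\{i\})].\tag{4.1}$$
It does not depend on $w_i$. Project $i$ belongs to some member of $D(w)$ exactly when $w_i\ge\theta_i(w)$, and to every member exactly when $w_i>\theta_i(w)$. As a function of $w_i$, the value $\Phi(w)$ is a constant plus $(w_i-\theta_i(w))^+$.

We say that $f$ has the *gross substitutes property* if every $\theta_i$ is nondecreasing. In words, a project that is worth selecting remains so when other projects deteriorate. This is the condition of Kelso and Crawford (1982). It holds for $f=0$ on the bases or the independent sets of a matroid, for concave functions of $|B|$, and for valuated matroids; see Murota (2003). The next two lemmas are versions of standard facts about substitutes [compare Gul and Stacchetti (1999)], and we include their short proofs.

LEMMA 4.1 (Two-set characterization). *The function $f$ has the gross substitutes property if and only if $|B\setminus A|\le1$ whenever $D(w)=\{A,B\}$ for some $w$.*

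PROOF. Suppose that $D(w)=\{A,B\}$ and that $i,j\in B\setminus A$ are distinct. Then $A$ and $B$ are the unique maximizers in the two terms of (4.1), so a small increase of $w_j$ lowers $\theta_i$.

Conversely, $\theta_i$ is continuous and piecewise affine. If it is not nondecreasing, it has a negative derivative in some $w_j$ at a point where the two maxima in (4.1) are attained uniquely, say by $A$ and $B$. That derivative is $1_A(j)-1_B(j)$, so $i,j\in B\setminus A$. Setting $w_i=\theta_i(w)$ makes $D(w)=\{A,B\}$. □

*From here to the end of Section 6, $f$ is assumed to have the gross substitutes property.* For $g\in\mathbb R^N$, define the *prices* and the *price-optimal sets* by
$$p_i(g)=\max\{g_i,\theta_i(g)\},\qquad M(g)=D(p(g)).\tag{4.2}$$
For a project outside the best sets, the price is the reward forgone in making room for it.

LEMMA 4.2 (Prices). *For $w\ge g$, we have $\Phi(w)=\Phi(g)$ if and only if $w\le p(g)$. Consequently $\Phi(p(g))=\Phi(g)$ and $D(g)\subseteq M(g)$, and $p(w)=p(g)$ whenever $g\le w\le p(g)$.*

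PROOF. If $g\le w\le p(g)$, raise the coordinates from $g$ to $w$ one at a time. A coordinate that moves ends at most at $\theta_i(g)$, which is at most its current threshold. So $\Phi$ does not change. If $w_i>p_i(g)$, raising coordinate $i$ alone already increases $\Phi$. This proves the equivalence, which identifies $p(g)$ as the largest vector above $g$ with the same value of $\Phi$. The remaining assertions follow. □

Call the bandit problem *settled* if $M(g)$ is the same family $M$ for all $g\in\mathcal G$. The following problems are settled.

(a) Every problem with unichain projects.

(b) Every problem in which $\Phi$ is constant on $\mathcal G$, so that the best long-run reward is known in advance. To see this, apply Lemma 4.2 to the least element of $\mathcal G$.

(c) Every problem with $m$ identical machines in which all gains of some $m-1$ projects exceed all gains of the remaining projects. Here $p_i(g)=\max\{g_i,g_{(m)}\}$, where $g_{(m)}$ is the $m$th largest coordinate of $g$. Thus $M$ consists of the $m$-element sets containing those $m-1$ projects. For $m=1$ the condition is vacuous.

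We say that a family *splits* if $N$ can be partitioned into *cells* $N_1,\dots,N_m$ so that the family consists of all sets with exactly one member in each cell. Call $g$ *regular* if $D(g)$ has a single member and, for each $i$, the maximum of $f(B)+g(B)$ over $B\ni i$ is attained by a single set. All vectors outside finitely many hyperplanes are regular. For $f=0$ on the bases of a matroid, every vector with distinct coordinates is regular.

PROPOSITION 4.3 (Generic splitting). *If all feasible sets have $m$ members and $g$ is regular, then $M(g)$ splits.*

PROOF. Let $D(g)=\{B^*\}$. For $i\notin B^*$, let $B^i$ be the best set containing $i$. When $g_i$ alone is raised to $\theta_i(g)$, the maximizers are exactly $B^*$ and $B^i$. By Lemma 4.2 both belong to $M(g)$. By Lemma 4.1, $B^i$ is obtained from $B^*$ by substituting $i$ for a single member. For $b\in B^*$, let $N_b$ consist of $b$ and the projects that are substituted for $b$.

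For $g'$ near $g$ the sets $B^*$ and $B^i$ are unchanged. Hence $p(g')-p(g)$ equals $g'_b-g_b$ on $N_b$, and
$$\Phi(p(g'))=\Phi(g')=\Phi(g)+\sum_{b\in B^*}(g'_b-g_b).$$
For $B\in M(g)$, the inequality $f(B)+p(g')(B)\le\Phi(p(g'))$ now reads
$$\sum_{b\in B^*}(|B\cap N_b|-1)(g'_b-g_b)\le0.$$
As this holds for all nearby $g'$, we have $|B\cap N_b|=1$ for each $b$.

Conversely, let $T$ have one member in each cell. Let $Q$ be the convex hull of the indicator vectors of the sets in $M(g)$. Two adjacent vertices of $Q$ form $D(p(g)+\ell)$ for a suitable small vector $\ell$. By Lemma 4.1, they differ in one cell only.

Choose $B\in M(g)$ to maximize $|B\cap T|=\sum_b|B\cap T\cap N_b|$. An edge from $B$ changes at most one term of this sum, so it increases none. Each term is linear, so $B$ maximizes each term over $Q$. Each of these maxima is 1, since every project belongs to $B^*$ or to some $B^i$. Hence $B=T$. □

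For a matroid, $B^*$ is the greedy basis, and $i\notin B^*$ joins the cell of the weakest member of $B^*$ in its fundamental circuit. In that case the splitting is the known decomposition along a chain of flats; see Ardila and Klivans (2006).

We now define the policies for a settled problem. For $k\in\{1,2,\dots,\infty\}$, let $\gamma_i^{[k]}(x,\rho)$ be the series (3.1) summed through order $k$. In state $s$, the *priced index policy* $\pi^k$ selects a set that maximizes
$$f(B)+\sum_{i\in B}\gamma_i^{[k]}(s_i,\rho)\quad\text{over }B\in M\tag{4.3}$$
for all small $\rho>0$. This is a lexicographic comparison of coefficients. Remaining ties are broken in favor of the largest $\sum_{i\in B}2^{-i}$.

To see that $\pi^k$ is an index policy, fix $g\in\mathcal G$. Choose $\rho_0$ so that no comparison among the finitely many expressions (4.3), or among the functions $\gamma_i^{[k]}(x,\cdot)$, changes on $(0,\rho_0]$. Then choose $\varepsilon>0$ small, and after it $\delta>0$ small. The policy $\pi^k$ is generated by
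$$\mu_i(x)=(1-\varepsilon)p_i(g)+\varepsilon\gamma_i^{[k]}(x,\rho_0)+\delta2^{-i}.\tag{4.4}$$
The small constants need not be computed. Implementation requires the coefficients for each project separately, the static maximizations in (4.1), and one static lexicographic maximization per period. No calculation is made on the product space $S$.

**5. Sensitive-discount optimal policies.** For a settled problem, put
$$\Delta=\min\{\Phi(g)-f(B)-p(g)(B):\ g\in\mathcal G,\ B\in\mathcal F\setminus M\}>0,$$
with $\Delta=\infty$ if $M=\mathcal F$. For a unichain project with gain $g_i$, let $h_i$ solve $r_i-g_i=h_i-P_ih_i$, and write $\operatorname{sp}(h_i)=\max h_i-\min h_i$.

THEOREM 5.1 (Exact decomposition). *Suppose that the problem is settled and that $M$ splits into cells $N_1,\dots,N_m$. Fix $g^0\in\mathcal G$ and put $p^0=p(g^0)$. For all $\alpha$ sufficiently close to 1, it is $\alpha$-discount optimal to activate, in each cell, a project that maximizes*
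$$\gamma_i(s_i,\alpha)-p_i^0.$$
*In particular, $\pi^\infty$ is sensitive-discount optimal. For unichain projects, the first assertion holds whenever*
$$(1-\alpha)(m+1)\sum_{i\in N}\operatorname{sp}(h_i)\le\Delta.\tag{5.1}$$

PROOF. On $M$ we have $f(B)=\Phi(g^0)-p^0(B)$. If actions are restricted to $M$, the problem therefore consists of a constant reward and $m$ independent single-play problems with rewards $r_i-p_i^0$. Let $V_c$ be the optimal value for cell $c$. By the Gittins index theorem, the stated policy attains the restricted value
$$V^M=\frac{\Phi(g^0)}{1-\alpha}+\sum_cV_c.$$
It remains to show that $V^M$ also satisfies the optimality inequality for each action outside $M$.

Let $g\in\mathcal G$. Both $f(B)+p(g)(B)$ and $f(B)+p^0(B)$ are constant on $M$, so $p(g)-p^0$ is constant on each cell. Moreover $p(g)\ge g$, with equality on any set in $D(g)$, and such a set meets every cell because $D(g)\subseteq M$. Thus the constant on $N_c$ is $\max_{j\in N_c}(g_j-p^0_j)$. Define
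$$\lambda_c(s)=\mathrm E_s\max_{j\in N_c}(G_j-p_j^0),\qquad \bar p_i(s)=\mathrm E_s\,p_i(G),\qquad\bar\Phi(s)=\mathrm E_s\Phi(G).$$
It follows that $\bar p_i=p_i^0+\lambda_c$ for $i\in N_c$, that $\bar\Phi=\Phi(g^0)+\sum_c\lambda_c$, and that
$$f(B)+\bar p(B)\le\bar\Phi-\Delta\quad\text{for }B\in\mathcal F\setminus M.\tag{5.2}$$

Regard $P_j$ as an operator on functions on $S$, acting on coordinate $j$. Each $P_j$ leaves $\lambda_c$, $\bar p_i$ and $\bar\Phi$ unchanged. It also leaves $r_i$ unchanged for $i\ne j$. The transition operator of action $B$ is $P_B=\prod_{j\in B}P_j$.

The optimal average reward in cell $c$ is $\lambda_c$. Indeed, no policy has a long-run average above $\max_{j\in N_c}(G_j-p^0_j)$, and this is attained by running each project into a recurrent class and then keeping the best one. By the Laurent expansion,
$$H_c=V_c-\frac{\lambda_c}{1-\alpha}$$
is bounded uniformly in $\alpha$. Let $K$ bound $\sum_c\|H_c\|_\infty$, and put $H=\sum_cH_c$. Then $V^M=\bar\Phi/(1-\alpha)+H$.

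For $i\in N_c$, the optimality inequality of cell $c$ reads $r_i-\bar p_i+\alpha P_iH_c\le H_c$. Hence, for every project $i$,
$$r_i-\bar p_i+P_iH\le H+(1-\alpha)K.$$
Apply this successively to the members of any $B\subseteq N$, whether or not they lie in different cells. We obtain
$$r(B)-\bar p(B)+P_BH\le H+(1-\alpha)|B|K.$$
Together with (5.2), this gives for $B\in\mathcal F\setminus M$
$$\begin{aligned}f(B)+r(B)+\alpha P_BV^M-V^M&=f(B)+r(B)-\bar\Phi+\alpha P_BH-H\\&\le-\Delta+(1-\alpha)(|B|+1)K.\end{aligned}\tag{5.3}$$
The right side is nonpositive for $\alpha$ near 1, and then $V^M=V$.

For unichain projects, $\lambda_c=0$ and $r_i-p_i^0\le h_i-P_ih_i$. Under any policy, project $i$ therefore contributes at most
$$\mathrm E\sum_t\alpha^t[h_i(X_i(t))-h_i(X_i(t+1))]$$
to the reward of its cell, and this expression has absolute value at most $\operatorname{sp}(h_i)$. For a project with $p_i^0=g_i^0$ the contribution equals this expression, and every cell contains such a project. So $|V_c|\le K_c:=\sum_{i\in N_c}\operatorname{sp}(h_i)$, and we may take $K=\sum_cK_c$. By (5.3), condition (5.1) then disposes of every $B\notin M$ with $|B|\le m$.

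Finally, suppose that some feasible sets have more than $m$ members. Let $d_l$ be the least value of $\Phi(g^0)-f(B)-p^0(B)$ over feasible sets of size $l$. The best value of a gross substitutes function over sets of size $l$ is concave in $l$, on an interval of feasible sizes [Murota (2003)]. Thus $d_l$ is convex, with $d_m=0$ and $d_{m+1}\ge\Delta$. For $|B|=l>m$, we may therefore replace $\Delta$ in (5.3) by $(l-m)\Delta$. For such sets we also sharpen the error term. Adding a constant to all rewards of cell $c$ is not needed for this: directly, each application of the cell inequality costs at most $(1-\alpha)V_c^+$, and the last step, from $P_BH$ to $\alpha P_BH$, costs $-(1-\alpha)P_BH$. Order $B$ so that its last member $j$ lies in cell $c$, and use $r_j-p_j^0+\alpha P_jV_c\le V_c$ for that member without replacing $\alpha$ by 1. The first $l-1$ members cost at most $(1-\alpha)(l-1)K$, and discounting the other cells costs at most $(1-\alpha)K$. The error is thus at most $(1-\alpha)lK$. Since $l\le(l-m)(m+1)$, condition (5.1) suffices here too. □

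By Proposition 4.3, the theorem applies to all unichain projects with a regular gain vector when the feasible sets have a common size. For identical machines only one strict inequality between gains is needed.

COROLLARY 5.2 (Identical machines). *Consider $m\ge2$ identical machines and unichain projects with gains $g_1\ge g_2\ge\cdots$, where $g_{m-1}>g_m$. Suppose that*
$$(1-\alpha)(m+1)\sum_i\operatorname{sp}(h_i)\le g_{m-1}-g_m.$$
*Then it is $\alpha$-discount optimal to keep projects $1,\dots,m-1$ active at all times and to give the last machine to a project of largest Gittins index among the others.*

PROOF. By example (c) of Section 4, the cells are $\{1\},\dots,\{m-1\}$ and $\{m,\dots,|N|\}$. The price is constant on the last cell, and $\Delta=g_{m-1}-g_m$. □

The prices cannot be omitted. Take two machines, two projects that always pay 1 and 0, respectively, and two projects that pay 2 once and $-1$ thereafter. The two largest Gittins indices produce the rewards $4,1,1,1,\dots$. The policy of Corollary 5.2 produces $3,3,1,1,\dots$, and is ahead by 1 from the second period on.

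**6. Average-overtaking optimal policies.** We now allow any settled problem, whether or not $M$ splits. Fix $k\ge1$ and write $\pi=\pi^k$, with the indices $\mu_i$ of (4.4). Let $Z_i(n)$ be the earliest state of least $\mu_i$ among $Y_i(0),\dots,Y_i(n)$. Put $z(t)=(Z_i(n_i(t)))_{i\in N}$, and let $B_t$ be the set activated at time $t$.

LEMMA 6.1 (No interruptions). *Under $\pi$ we have $B_t=\pi(z(t))$, and $\mu_i(X_i(t))=\mu_i(z_i(t))$ for every $i\notin B_t$.*

PROOF. Call $i$ *raised* at time $t$ if $\mu_i(X_i(t))>\mu_i(z_i(t))$. We show by induction that all raised projects belong to $\pi(z(t))$. None is raised at time 0.

If the claim holds at $t$, the current weights exceed $\mu(z(t))$ only on the maximizer $\pi(z(t))$. That set remains a maximizer, so $B_t=\pi(z(t))$.

Let $i$ be raised at $t+1$. Then $i\in B_t$, since a passive project is not raised at $t$ and does not move. Also $z_i(t+1)=z_i(t)$, while $\mu(z(t+1))\le\mu(z(t))$. By gross substitutes,
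$$\mu_i(z_i(t+1))=\mu_i(z_i(t))>\theta_i(\mu(z(t)))\ge\theta_i(\mu(z(t+1))).$$
Hence $i\in\pi(z(t+1))$. □

THEOREM 6.2 (Average-overtaking optimality). *In every settled problem, $\pi^k$ is average-overtaking optimal for each $k\ge1$. In particular, two coefficients of each Gittins index suffice.*

PROOF. Fix the initial state $s$. Let $T_i$ be the last $n$ at which $Y_i$ visits a new state. Then $\mathrm ET_i<\infty$, and $Z_i(n)$ has a constant value $Z_i(\infty)$ for $n\ge T_i$. For $0\le\rho\le\rho_0$ and $n\le\infty$, define the charges
$$c_i(n,\rho)=\gamma_i^{[k]}(Z_i(n),\rho).$$
They are nonincreasing in $n$, and $c(\infty,0)=G$ by Lemma 3.2. Put
$$L=\sum_{i\in N}\sum_{n\ge0}\big(c_i(n,0)-p_i(G)\big)^+.$$
The terms with $n\ge T_i$ vanish. We prove that, as $\rho\downarrow0$,
$$V(s,\rho)-o(1)\le\frac{\mathrm E\,\Phi(c(\infty,\rho))}{1-\alpha}+\mathrm EL\le W_\pi(s,\rho)+o(1).\tag{6.1}$$
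The theorem then follows from (2.1).

*The first inequality.* Apply Lemma 3.1 with $\chi=\gamma_i^{[k]}(\cdot,\rho)$, for which $\eta=O(\rho^2)$. Uniformly over all policies $\sigma$,
$$W_\sigma(s,\rho)\le\mathrm E\sum_t\alpha^t\Big[f(B_t)+\sum_{i\in B_t}c_i(n_i(t),\rho)\Big]+O(\rho).\tag{6.2}$$
Let $q=p(c(\infty,\rho))$. This random vector is used only in pathwise inequalities. By Lemma 4.2, $f(B_t)+q(B_t)\le\Phi(c(\infty,\rho))$. Each activation $(i,n)$ occurs at most once, and $c_i(n,\rho)\le q_i$ for $n\ge T_i$. The sum in (6.2) is therefore at most
$$\frac{\Phi(c(\infty,\rho))}{1-\alpha}+\sum_i\sum_{n<T_i}(c_i(n,\rho)-q_i)^+.$$
This bound does not depend on $\sigma$. Its last term tends to $L$, because $p$ is continuous, and is bounded by a constant times $\sum_iT_i$. Dominated convergence gives the first inequality.

*The second inequality.* Consider the process under $\pi$, and put
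$$w(t,\rho)=(c_i(n_i(t),\rho))_{i\in N},\qquad\Psi(w)=\max_{B\in M}\,[f(B)+w(B)].$$
By Lemma 6.1, $B_t$ attains $\Psi(w(t,\rho))$ for $0<\rho\le\rho_0$, and by continuity for $\rho=0$. The same lemma allows us to use the second part of Lemma 3.1, so
$$W_\pi(s,\rho)\ge\mathrm E\sum_t\alpha^t\Psi(w(t,\rho))-O(\rho).\tag{6.3}$$

Let $\tau$ be the first time from which $z(t)$ stays constant. Between consecutive changes of $z(t)$ the active set is constant. A project $i$ that causes the next change is thus active throughout that interval, and these activations are among its first $T_i$. Hence $\tau\le\sum_iT_i$. We claim that
$$\sum_{t<\tau}\big[\Psi(w(t,0))-\Phi(G)\big]=L.\tag{6.4}$$

Fix a sample path, and abbreviate $p=p(G)$ and $w(t)=w(t,0)$. Since the problem is settled, $M=D(p)$. For small $\varepsilon>0$, it follows that
$$B_t\in D(y(t)),\quad\text{where }y(t)=(1-\varepsilon)p+\varepsilon w(t)\ge G.$$
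If $i\in B_t$, then $y_i(t)\ge\theta_i(y(t))\ge\theta_i(G)$ and $y_i(t)\ge G_i$. Thus $y_i(t)\ge p_i$, that is,
$$w_i(t)\ge p_i\quad\text{for }i\in B_t.\tag{6.5}$$

The members of $B_\tau$ remain active forever, so $w_i(\tau)=G_i\le p_i$ for $i\in B_\tau$. Therefore $\Phi(y(\tau))\le f(B_\tau)+p(B_\tau)=\Phi(G)$. Lemma 4.2 gives $y(\tau)\le p$, that is,
$$w_i(\tau)\le p_i\quad\text{for all }i\in N.\tag{6.6}$$

Now $\Psi(w(t))-\Phi(G)=\sum_{i\in B_t}(w_i(t)-p_i)$, because $B_t\in D(p)$. By (6.5), the left side of (6.4) is the sum of the terms of $L$ with $n<n_i(\tau)$. By (6.6), all other terms of $L$ vanish. This proves (6.4).

For small $\rho$, uniformly over sample paths, $D(c(\infty,\rho))\subseteq D(G)\subseteq M$. Hence
$$\Psi(w(t,\rho))\ge\Psi(c(\infty,\rho))=\Phi(c(\infty,\rho)).$$
Using this for $t\ge\tau$, the sum in (6.3) is at least
$$\frac{\Phi(c(\infty,\rho))}{1-\alpha}+\sum_{t<\tau}\alpha^t\big[\Psi(w(t,\rho))-\Phi(c(\infty,\rho))\big].$$
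The last sum tends to $L$ by (6.4) and is bounded by a constant times $\tau$. Dominated convergence completes the proof. □

Both optimality theorems can be applied to the states reachable from a given state. For arbitrary multichain projects, example (b) of Section 4 therefore provides an average-overtaking optimal policy from every state at which the best long-run reward is no longer uncertain.

**7. Necessity of the assumptions.** In this section $f$ is arbitrary. The indices in the next theorem may depend on all the data of the problem.

THEOREM 7.1 (Characterization of indexable constraints). *The following are equivalent.*

(i) *The function $f$ has the gross substitutes property.*

(ii) *For every choice of irreducible projects, some index policy is average-overtaking optimal.*

*If the feasible sets have a common size, these are also equivalent to:*

(iii) *For every choice of irreducible transition matrices and almost all rewards, some index policy is sensitive-discount optimal.*

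PROOF. Theorem 6.2 shows that (i) implies (ii). The gain vector is regular for almost all rewards, so Proposition 4.3 and Theorem 5.1 show that (i) implies (iii).

Suppose that (i) fails. By Lemma 4.1 there are $w$, $A$, $B$ and distinct $i,j\in B\setminus A$ with $D(w)=\{A,B\}$. Choose $\eta>0$ so that every other feasible set falls short of $\Phi(w)$ by at least $4\eta$. Give each project $l\ne i,j$ a single state, with reward $w_l$. Let projects $i$ and $j$ cycle deterministically through the states $0,\dots,4$, with rewards that exceed $w_i$ and $w_j$, respectively, by
$$\eta\,(1,\,-10,\,-2,\,3,\,-10).$$
In units of $\eta$, the partial sums of these excesses are
$$1,-9,-11,-8,-18\ \text{ from state }0,\qquad-2,1,-9,-8,-18\ \text{ from state }2.$$
Each further round lowers them by 18.

Measure rewards net of the one-period reward of $A$. Action $A$ then earns 0 and leaves the state unchanged. Start with $(s_i,s_j)\in\{0,2\}^2$. Once a set other than $A$ or $B$ has been used, the cumulative reward stays at or below $-2\eta$.

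From $(0,0)$ and $(2,2)$, a permanent total of $2\eta$ is secured by using $B$ once or twice, respectively, and $A$ thereafter. A stationary policy that chooses $A$ there earns 0. So a stationary average-overtaking optimal policy chooses $B$ in these two states. From $(0,2)$ and $(2,0)$, beginning with $B$ keeps the cumulative reward at or below $-\eta$ forever, so the policy chooses $A$.

For an index policy, the advantage of $B$ over $A$ has the form $d(x,y)=\text{const}+\mu_i(x)+\mu_j(y)$. Hence
$$d(0,0)+d(2,2)=d(0,2)+d(2,0).$$
The left side would have to be positive and the right side negative. Thus (ii) fails.

Finally, perturb all rewards by at most $\delta$. A history with $n$ periods in which $A$ is not used has its net reward changed by at most $2|N|\delta n$. Its unperturbed net reward is at most $c_1-c_2n$, for constants $c_1$ and $c_2>0$. For small $\delta$, the bounds above therefore move by less than $\eta/2$, and the same four choices are forced. The example persists on an open set of rewards, so (iii) fails as well. □

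We turn to the assumptions on the projects. In part (i) below the problem is settled but $M$ does not split. In part (ii) the problem is not settled.

THEOREM 7.2 (Hardness outside the assumptions). *Consider $m$ identical machines, with $m$ part of the input. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes, from the problem and the current state, the actions of a stationary policy that is*

(i) *sensitive-discount optimal, even if all projects are unichain with gain 0; or*

(ii) *average-overtaking optimal, even if $\mathcal G_i=\{0,1\}$ for all $i$.*

PROOF. We use a standard scheduling form of 3-PARTITION, which is NP-complete with unary data [Garey and Johnson (1979)]. We are given integers $a_1,\dots,a_{3m}$ between $b/4$ and $b/2$, with sum $a=mb$. The question is whether they can be divided into $m$ groups of sum $b$.

Number the periods from 1, and let $C_j$ be the period in which project $j$ receives its $a_j$th activation. The period numbers of its first $a_j$ activations sum to at most $a_jC_j-a_j(a_j-1)/2$, with equality exactly when they are consecutive. Over all projects these numbers sum to at least $mb(b+1)/2$, with equality exactly when the activations fill the first $b$ periods. Hence
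$$\sum_ja_jC_j\ge\Lambda:=\frac{mb(b+1)}2+\sum_j\frac{a_j(a_j-1)}2,\tag{7.1}$$
and $\Lambda\le a^2$. Intervals that cover each of the first $b$ periods exactly $m$ times can be arranged into $m$ tilings. So equality is attainable if and only if the partition exists. Whether a given schedule attains equality can be seen by following it for $b$ periods.

For (i), let project $j$ move along a path to an absorbing state, paying $a_j$ at its $a_j$th activation and 0 otherwise. A sensitive-discount optimal policy completes every project. Its discounted reward is
$$\sum_ja_j\alpha^{C_j-1}=a-\rho\Big(\sum_ja_jC_j-a\Big)+O(\rho^2),$$
so it minimizes $\sum_ja_jC_j$. Following it decides the instance.

For (ii), put $\varepsilon=1/(4a^4)$. Project $j$ pays 0 for $a_j$ activations. It then *succeeds* with probability $\varepsilon a_j$ and pays 1 at every later activation; otherwise it pays 0 forever. Let $J$ be the number of projects destined to succeed. Let $R$ be the expected sum, over all periods, of the nonnegative difference between $\min\{m,J\}$ and the reward. An average-overtaking optimal policy minimizes $R$.

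Define $C_j$ along the history without successes. With probability at least $\varepsilon a_j(1-\varepsilon a)$, project $j$ is the only one destined to succeed, and the loss is then at least $C_j$. If (7.1) is strict, it follows that
$$R\ge\varepsilon(1-\varepsilon a)(\Lambda+1)\ge\varepsilon(\Lambda+\tfrac12).$$

If the partition exists, follow its schedule until the first success. Afterwards give priority to known successes, and then to unfinished projects. The loss is $C_j$ if only $j$ succeeds. It is at most $ma$ if $J\ge2$, an event of probability at most $(\varepsilon a)^2$. This policy has
$$R\le\varepsilon\Lambda+\varepsilon^2ma^3\le\varepsilon(\Lambda+\tfrac14).$$
An optimal policy therefore attains equality in (7.1) exactly when the partition exists. □

## REFERENCES

ANANTHARAM, V., VARAIYA, P. and WALRAND, J. (1987). Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, I and II. *IEEE Trans. Automat. Control* **32** 968–982.

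ARDILA, F. and KLIVANS, C. J. (2006). The Bergman complex of a matroid and phylogenetic trees. *J. Combin. Theory Ser. B* **96** 38–49.

BERGEMANN, D. and VÄLIMÄKI, J. (2001). Stationary multi-choice bandit problems. *J. Econom. Dynam. Control* **25** 1585–1594.

BLACKWELL, D. (1962). Discrete dynamic programming. *Ann. Math. Statist.* **33** 719–726.

CHOI, M. (2026). Understanding Pandora's rule: why it works and when it works. Preprint, arXiv:2612.02097.

DENARDO, E. V. and MILLER, B. L. (1968). An optimality condition for discrete dynamic programming with no discounting. *Ann. Math. Statist.* **39** 1220–1227.

DUNN, R. T. and GLAZEBROOK, K. D. (2004). Discounted multiarmed bandit problems on a collection of machines with varying speeds. *Math. Oper. Res.* **29** 266–279.

GAREY, M. R. and JOHNSON, D. S. (1979). *Computers and Intractability*. Freeman, San Francisco.

GITTINS, J. C. and JONES, D. M. (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics* (J. Gani, K. Sarkadi and I. Vincze, eds.) 241–266. North-Holland, Amsterdam.

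GLAZEBROOK, K. D. and WILKINSON, D. J. (2000). Index-based policies for discounted multi-armed bandits on parallel machines. *Ann. Appl. Probab.* **10** 877–896.

GUL, F. and STACCHETTI, E. (1999). Walrasian equilibrium with gross substitutes. *J. Econom. Theory* **87** 95–124.

GUPTA, A., JIANG, H., SCULLY, Z. and SINGLA, S. (2019). The Markovian price of information. In *Integer Programming and Combinatorial Optimization* 233–246. Springer, Cham.

KATEHAKIS, M. N. and ROTHBLUM, U. G. (1996). Finite state multi-armed bandit problems: sensitive-discount, average-reward and average-overtaking optimality. *Ann. Appl. Probab.* **6** 1024–1034.

KELSO, A. S., JR. and CRAWFORD, V. P. (1982). Job matching, coalition formation, and gross substitutes. *Econometrica* **50** 1483–1504.

MILLER, B. L. and VEINOTT, A. F., JR. (1969). Discrete dynamic programming with a small interest rate. *Ann. Math. Statist.* **40** 366–370.

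MUROTA, K. (2003). *Discrete Convex Analysis*. SIAM, Philadelphia.

PANDELIS, D. G. and TENEKETZIS, D. (1999). On the optimality of the Gittins index rule for multi-armed bandits with multiple plays. *Math. Methods Oper. Res.* **50** 449–461.

TALEBI, M. S. and PROUTIERE, A. (2016). An optimal algorithm for stochastic matroid bandit optimization. In *Proc. AAMAS 2016* 548–556.

VEINOTT, A. F., JR. (1966). On finding optimal policies in discrete dynamic programming with no discounting. *Ann. Math. Statist.* **37** 1284–1294.

WEBER, R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* **2** 1024–1033.
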